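# The Price of Simultaneous Moves in Reinforcement Learning for Recurrence Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagner, Witzman and Ong showed that recurrence (Büchi) objectives in Markov decision processes can be learned from $\tilde O(1/p+B/\epsilon^2)$ generative-model samples per state-action pair. Here $B$ bounds transient time, and $p$ bounds the positive transition probabilities inside end components. We ask how far this guarantee extends when control is shared with an adversary, for a single recurrence objective in a zero-sum stochastic game. In turn-based games, the rate is unchanged. In concurrent games, it fails. We construct reachability games with constant $p$ and $B=O(\log^3|S|)$ that need $\tilde\Omega(|S|^2/\epsilon^2)$ samples per pair, for every $\epsilon$ below a universal constant. This holds even if the returned strategy keeps learning whilst it plays. We also prove an upper bound of $\tilde O(1/p+|S|^2B/\epsilon^2)$ for concurrent recurrence games. For such $\epsilon$, it is optimal up to logarithmic factors whenever $24\log_2^3|S|\le B\le 1/p$.

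## 1 Introduction

A recurrence objective requires an agent to return to a target region again and again. Such objectives cannot be learned from a number of samples that depends only on the size of the environment. For Markov decision processes (MDPs), Wagner, Witzman and Ong (2025) identified two parameters that suffice: a bound $B$ on transient time and a bound $p$ on internal transition probabilities. They proved a rate of $\tilde\Theta(1/p+B/\epsilon^2)$ samples per state-action pair, with or without a recurrence constraint. The number of states enters only through logarithms.

Recurrence requirements often have to be met against another decision maker. The model is then a stochastic game, which is *turn-based* if one player moves at a time and *concurrent* in general. A game is an MDP whose actions are pairs of moves, so both parameters retain their meaning. For discounted rewards and small $\epsilon$, concurrent games can be learned at the same rate per pair as MDPs (Zhang et al. 2020). One might expect the same of recurrence.

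We show that this expectation is right for turn-based games and wrong for concurrent ones. The parameter $B$ constrains only *deterministic* stationary policies, whereas simultaneous moves force the players to randomise. Randomised play can of course last longer. The question is whether its outcome can also be much more sensitive to the transition probabilities. We give a recursive construction in which every deterministic policy settles in polylogarithmic time, yet a relative change of $\gamma$ at any one of $\Omega(|S|)$ states moves the outcome of optimal play by order $\gamma$. A learner must therefore resolve a constant fraction of these states to relative accuracy $O(\epsilon/|S|)$.

The transient time still controls randomised play in a weaker sense. The hitting probabilities of a stochastic stationary policy are weighted averages of those of deterministic policies, and $B$ determines how hard the weights are to estimate. This gives an upper bound in which $1/p$ remains an additive term.

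**Contributions.** We prove three results (see Table 1).

1. Turn-based recurrence games are learnable at the MDP rate (Theorem 3).
2. Concurrent recurrence games are learnable from $\tilde O(1/p+|S|^2B/\epsilon^2)$ samples per pair. For reachability, the term $1/p$ is not needed (Theorem 9).
3. Our main result is that concurrent reachability games need $\tilde\Omega(|S|^2\min\{B,1/p\}/\epsilon^2)$ samples per pair, for $B\ge24\log_2^3|S|$, $p\le1/8$ and $\epsilon$ below a universal constant (Theorem 12 and Corollary 13). In particular, no bound polynomial in $B$, $1/p$, $1/\epsilon$ and $\log(|S||A|)$ is possible.

| | Reachability | Recurrence |
|---|---|---|
| MDPs (Wagner et al. 2025) | $\tilde\Theta(B/\epsilon^2)$ | $\tilde\Theta(1/p+B/\epsilon^2)$ |
| Turn-based games | | $\tilde\Theta(1/p+B/\epsilon^2)$ |
| Concurrent games | $\tilde\Theta(n^2B/\epsilon^2)$ | $\tilde\Theta(1/p+n^2B/\epsilon^2)$ |

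*Table 1: Samples per state-action pair, with $n$ states. The lower bounds in the last row assume $B\ge24\log_2^3n$ and small $\epsilon$. The one for recurrence also assumes $B\le1/p$.*

**Related Work.** The transient time is due to Zurek and Chen (2024). Turn-based reachability games have been learned under a known minimum transition probability (Ashok et al. 2019) and under a bound on expected conditional distance (Asadi et al. 2026). He and Parker (2026) study PAC learning in concurrent games, including unbounded reachability. We know of no earlier bounds for recurrence games in terms of $B$ and $p$.

The closest results to ours concern perturbations. Solan (2003) and Chatterjee (2012) show that a relative change of $\gamma$ in all transition probabilities changes the outcome by $O(|S|\gamma)$, for Markov chains and concurrent parity games respectively. If *every* positive probability is at least $p_{\min}$, this yields value estimates from $\tilde O(|S|^2/(p_{\min}\epsilon^2))$ samples per pair. Chatterjee also gives a Markov chain attaining the perturbation bound. By a coupling argument, any such chain has transient time $\Omega(|S|)$. Our games attain the same order of sensitivity with polylogarithmic transient time.

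We borrow several tools. The turn-based analysis uses the leave-one-out method of Agarwal et al. (2020). The concurrent analysis uses the forest formula of Freidlin and Wentzell (1984), an expansion over deterministic strategies as in Attia and Oliu-Barton (2019), and regular strategy sequences as in Oliu-Barton (2014). The lower bound uses jointly controlled lotteries (Aumann and Maschler 1995) and the method of Assouad (1983).

## 2 Background

An MDP has a finite state set $S$, an initial state $s_0$, at most $|A|$ actions at each state, and a kernel $P$. A stationary policy $\pi$ induces a Markov chain $P_\pi$.

**Parameters.** An *end component* (EC) is a non-empty set of state-action pairs that induces a strongly connected graph and whose successors all lie among its states. A pair is *internal* if it belongs to an EC. As in Wagner et al. (2025), we use two parameters.

- $p_P$ is the least positive transition probability of an internal pair.
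- $B_P$ is the largest expected time to reach a recurrent state of $P_d$, over all starting states and deterministic stationary policies $d$.

We call $P$ a *$(B,p)$-kernel* if $B_P\le B$ and $p_P\ge p$. Throughout, $B\ge1$ and $\epsilon,\delta\in(0,1)$.

**Generative Models.** A query to a pair $(s,a)$ returns an independent sample from $P(\cdot\mid s,a)$. Our algorithms draw $N$ samples per pair and form the empirical kernel $\hat P$, whose support is contained in that of $P$. Our lower bound allows adaptive queries. Let $\mathcal I$ be the event that every possible successor of every internal pair is observed. Then

$$\Pr[\mathcal I]\ge 1-|S|^2|A|e^{-Np}. \tag{1}$$

**Forests.** Let $Q$ be a Markov chain on $S$ and let $U\subseteq S$. A *forest* on $U$ is a map $g:U\to S$ without cycles. Its weight is $\prod_{s\in U}Q(s,g(s))$. Let $Z_Q(U)\le1$ be the total weight of all forests, with $Z_Q(\emptyset)=1$. For $x\in U$ and $W\subseteq S\setminus U$, let $Z_Q(U;x,W)$ be the weight of those forests in which the path from $x$ ends in $W$.

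**Lemma 1 (Forest Formula).** *We have $Z_Q(U)>0$ if and only if $Q$ leaves $U$ almost surely from every state. In that case:*

1. *From $x\in U$, the first state outside $U$ lies in $W$ with probability $Z_Q(U;x,W)/Z_Q(U)$.*
2. *From $s\in U$, the expected number of visits to $s$ before leaving $U$ is $Z_Q(U\setminus\{s\})/Z_Q(U)$.*

Part 1 is due to Freidlin and Wentzell (1984); see also Solan (2003). Applied to $U\setminus\{s\}$, it shows that $Z_Q(U)/Z_Q(U\setminus\{s\})$ is the probability of leaving $U$ before returning to $s$. This gives part 2.

## 3 Recurrence Games

In a *game*, players Max and Min simultaneously choose a move at each state. Their two moves form the action of an MDP, to which all notions of Section 2 refer. The game is *turn-based* if, at each state, some player has only one move. Strategies may randomise and depend on the whole history.

**Problem Statement.** Fix a target $F\subseteq S$. Let $J_s(\sigma,\tau)$ be the probability that the play from $s$ visits $F$ infinitely often when Max uses $\sigma$ and Min uses $\tau$. The value is $V(s)=\sup_\sigma\inf_\tau J_s(\sigma,\tau)$. A strategy $\sigma$ *guarantees* $\inf_\tau J_{s_0}(\sigma,\tau)$, and it is *$\epsilon$-optimal* if this is at least $V(s_0)-\epsilon$.

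The learner knows everything except $P$ and must return an $\epsilon$-optimal strategy. We write $\hat V$ for the value under $\hat P$. If all states of $F$ are absorbing, we speak of a *reachability game*.

The following example shows how simultaneous moves conceal randomness from $B$.

**Example 2 (Lotteries).** A *lottery with odds $1:o$* between states $u$ and $u'$ is a state at which each player names a residue modulo $o+1$. The play moves to $u$ if the residues agree, and to $u'$ otherwise. Either player can enforce the stated odds by playing uniformly. Under a deterministic stationary policy, however, the lottery has a single successor.

## 4 Warm-Up: Turn-Based Games

In turn-based recurrence games, both players have deterministic stationary strategies that are optimal from every state (Chatterjee et al. 2004). When two such strategies meet, estimation errors accumulate for at most $B$ expected steps. After that, the outcome depends only on the supports of internal pairs.

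**Theorem 3.** *Consider a turn-based game with a $(B,p)$-kernel. Let $\iota=\log(4|S||A|(N+1)/\delta)$ and suppose that*

$$N\ge\frac1p\log\frac{2|S|^2|A|}{\delta}+\frac{128B\iota}{\epsilon^2}.$$

*With probability at least $1-\delta$, every deterministic stationary strategy that is optimal from all states under $\hat P$ is $\epsilon$-optimal under $P$.*

MDPs are turn-based games, so the $\Omega(1/p+B/\epsilon^2)$ lower bound of Wagner et al. (2025), for $B\ge3$ and small $\epsilon$, matches this rate. All remaining proofs are in the appendices.

## 5 Generative-Model Reinforcement Learning for Concurrent Games

Two difficulties arise with simultaneous moves. Good strategies may randomise with arbitrarily small probabilities, and they may need infinite memory (de Alfaro and Henzinger 2000). We treat these in turn.

**Estimating Forest Weights.** For $\theta\in(0,1/2]$, let $\mathcal E_\theta$ be the event that

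$$|Z_{\hat P_d}(U;x,W)-Z_{P_d}(U;x,W)|\le\theta Z_{P_d}(U)$$

for every deterministic stationary policy $d$, every set $U$ of $P_d$-transient states, every $x\in U$ and every $W\subseteq S\setminus U$. The choice $W=S\setminus U$ covers the total weight.

**Lemma 4.** *If $B_P\le B$, then*

$$\Pr[\mathcal E_\theta]\ge1-2|S|(3|A|)^{|S|}\exp\!\left(-\frac{N\theta^2}{10|S|B}\right).$$

Forest weights are linear in each row of the chain, so this event also controls stochastic policies. Call $W\subseteq S$ *viable* if every $s\in W$ has an action $a$ with $P(W\mid s,a)=1$.

**Lemma 5.** *On $\mathcal E_\theta$, for every stationary policy, every viable set $W$ and every starting state, the probabilities of reaching $W$ under $P$ and under $\hat P$ differ by at most $4\theta$.*

**Playing in Rounds.** Divide a play into *rounds*, each lasting at least one step and ending at the next visit to $F$. In the rest of this section, $\tau$ ranges over deterministic stationary strategies of Min. For a kernel $Q$ and a stationary strategy $\sigma$, let $K_Q^{\sigma,\tau}(s,f)$ be the probability that a round starting at $s$ ends at $f$. This is a substochastic matrix on $S$.

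If $V_Q$ is the value under $Q$, there are stationary strategies $\sigma_1,\sigma_2,\ldots$ with

$$K_Q^{\sigma_k,\tau}V_Q\ge V_Q-1/k\qquad\text{for all }\tau. \tag{2}$$

This follows from Everett (1957); see Appendix B.

Call such a sequence *regular* if its supports do not depend on $k$ and, for every $U\subseteq S$ and all choices $\alpha,\alpha'$ of supported moves on $U$, the ratio

$$\prod_{s\in U}\sigma_k(\alpha_s\mid s)\Big/\prod_{s\in U}\sigma_k(\alpha'_s\mid s)$$

converges in $[0,\infty]$. By compactness, every sequence of stationary strategies has a regular subsequence.

**Lemma 6.** *For a regular sequence, $K_Q^{\sigma_k,\tau}$ converges to a matrix $K_Q^\tau$ for every $Q$ and $\tau$. The convergence is uniform over $(B,p)$-kernels.*

Define $Y_Q^\tau=\lim_{j\to\infty}(K_Q^\tau)^j\mathbf 1$, the probability that the limit chain completes infinitely many rounds. Let $\|\cdot\|$ denote the largest absolute row sum of a matrix.

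**Lemma 7.** *Suppose that a regular sequence satisfies*

$$\|K_Q^{\sigma_k,\tau}-K_Q^\tau\|\le\theta2^{-k}\qquad\text{for all }k\text{ and }\tau. \tag{3}$$

*Then playing $\sigma_k$ in round $k$ guarantees at least $\min_\tau Y_Q^\tau(s_0)-\theta$ under $Q$.*

**Lemma 8.** *On $\mathcal E_\theta\cap\mathcal I$, we have $|Y_P^\tau(s)-Y_{\hat P}^\tau(s)|\le4\theta$ for every regular sequence, every $\tau$ and every $s$.*

**Putting the Pieces Together.** The following learner is information-theoretic; we make no claim about its running time.

> **Algorithm 1.** Input: $\hat P$, $F$, $B$, $p$ and $\epsilon$. Set $\theta=\epsilon/10$.
>
> 1. Choose a sequence satisfying (2) for $Q=\hat P$.
> 2. Pass to a regular subsequence that satisfies (3) for all $(B,p)$-kernels.
> 3. Return the strategy that plays $\sigma_k$ in round $k$.

**Theorem 9 (Sample Complexity).** *Consider a concurrent game with a $(B,p)$-kernel, and suppose that*

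$$N\ge\frac1p\log\frac{2|S|^2|A|}{\delta}+\frac{1000\,|S|B}{\epsilon^2}\left(|S|\log(3|A|)+\log\frac{4|S|}{\delta}\right).$$

*Then Algorithm 1 returns an $\epsilon$-optimal strategy with probability at least $1-\delta$.*

*For reachability games, the first term and the assumption on $p_P$ can be dropped by returning a stationary strategy that is $\epsilon/10$-optimal under $\hat P$.*

## 6 Nearly Matching Lower Bound

We now show that the factor $|S|^2$ is necessary. Fix an even integer $h\ge2$ and $\beta\in(0,1/4]$. Put $L=h^h$, and fix a bias $\gamma>0$ with $\gamma L\le1/64$.

**Links.** A *link* from a *tail* $x$ to a *head* $y$ is a set of fresh states. It is entered only from $x$, at a designated entry state, and it is left only for $x$ or $y$. The play *passes* the link when it leaves for $y$.

A link of height $0$ is a single state $c$, called a *leaf*. There Min has one move and Max has moves $0$ and $1$. An unknown bit $\omega_c$ determines the transition probabilities:

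| Move | to the head | to the tail | stay at $c$ |
|---|---|---|---|
| $\omega_c$ (correct) | $(1+\gamma)\beta$ | $(1-\gamma)\beta$ | $1-2\beta$ |
| $1-\omega_c$ (wrong) | $(1-\gamma)\beta$ | $(1+\gamma)\beta$ | $1-2\beta$ |

A link of height $j\ge1$ has a *spine* $z_1,\ldots,z_h$, with entry state $z_1$. Write $z_0=x$ and $z_{h+1}=y$. For each $i\in\{1,\ldots,h\}$, the link contains a sublink of height $j-1$ from $z_i$ back to $z_{i-1}$.

```
x ---> z1 ---> z2 ---> ... ---> zh ---> y
  <===    <===    <===     <===
```

*Figure 1: A link. Each double arrow is a link of the next lower height.*

The state $z_i$ is a lottery between advancing to $z_{i+1}$ and entering its sublink, with odds $1:o_i$. Put $o=2$ if $j=1$ and $o=h^2$ otherwise. We set

$$o_i=o\quad(i<h),\qquad o_h=o\,(h^2-h).$$

**The Games.** The game $\mathcal G_\omega$ has absorbing states $\top$ and $\bot$, target $F=\{\top\}$, and a link of height $h$ from $s_0$ to $\top$. The initial state $s_0$ is a lottery with odds $1:h^2$ between $\bot$ and entering this link.

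There are $L$ leaves, and $2L\le|S|\le4L$. Each player has at most $h^4$ moves per state. Every positive transition probability is at least $\beta/2$.

**Deterministic Play Is Short.** Suppose that a path enters a link from its tail and then turns into a sublink. It has already visited both exits of that sublink. A path without repetitions can therefore cross the link only along its spine. This keeps the transient time small.

**Lemma 10.** *The transient time of $\mathcal G_\omega$ is at most $3h^3+3h/\beta$.*

**Randomised Play Is Sensitive.** Suppose that the odds are enforced, and ignore the bias for the moment. The value difference across a sublink is $h^2$ times smaller than that across its parent. However, the sublink is passed at least $h^2-h$ times as often. The product of these two quantities measures the influence of a link on the outcome.

Thus *each* of the $h$ sublinks inherits at least a fraction $1-1/h$ of its parent's influence. After $h$ levels, every leaf retains a constant fraction. Moreover, a single play visits a leaf too rarely to identify its bit.

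Let $\omega^c$ denote $\omega$ with the bit of leaf $c$ flipped.

**Lemma 11.** *For every strategy $\sigma$ of Max, there are numbers $r_c(\sigma,\omega)\ge0$ such that:*

1. *in $\mathcal G_\omega$, the strategy $\sigma$ guarantees at most $V(s_0)-\sum_c r_c(\sigma,\omega)$;*
2. *for all $\omega$ and $c$, we have $r_c(\sigma,\omega)+r_c(\sigma,\omega^c)\ge2^{-13}\gamma$.*

Taking $\gamma$ of order $\epsilon/L$ gives our main result.

**Theorem 12 (Lower Bound).** *Let $h\ge2$ be even, $\beta\in(0,1/4]$ and $\epsilon\le2^{-23}$. There is a family of concurrent reachability games such that:*

1. *each game has $2h^h\le|S|\le4h^h$ states, at most $h^4$ moves per player, transient time at most $3h^3+3h/\beta$, and no positive transition probability below $\beta/2$;*
2. *any learner that returns an $\epsilon$-optimal strategy with probability at least $3/4$ on every game of the family makes $\Omega(|S|^3/(\beta\epsilon^2))$ queries in expectation on one of them.*

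*The learner may query adaptively and return an arbitrary history-dependent strategy.*

**Corollary 13 (Minimax Rates).** *Let $n\ge16$, $B\ge24\log_2^3n$, $p\le1/8$ and $\epsilon\le2^{-23}$. Consider concurrent games with at most $n$ states, at most $\log_2^4n$ moves per player, and $B_P\le B$. At success probability $3/4$, the sample complexity per pair is*

1. *$\tilde\Omega(n^2\min\{B,1/p\}/\epsilon^2)$ for reachability with $p_P\ge p$;*
2. *$\tilde\Theta(n^2B/\epsilon^2)$ for reachability with no assumption on $p_P$;*
3. *$\tilde\Theta(1/p+n^2B/\epsilon^2)$ for recurrence with $p_P\ge p$, provided that $B\le1/p$.*

## 7 Concluding Remarks

The parameters $B$ and $p$ suffice for learning recurrence against an adversary, and $1/p$ remains an additive cost. The rate of Wagner et al. (2025) extends to turn-based games. With simultaneous moves, its second term grows by a factor of $|S|^2$, up to logarithms, in the range of Corollary 13.

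**Limitations.** Our upper bounds treat a single objective. The lower bound also applies to constrained games, by taking a trivial constraint, but we give no upper bound for them. We have not determined the concurrent rate when $B$ is below the polylogarithmic threshold, or the concurrent recurrence rate when $B$ is much larger than $1/p$. The constants have not been optimised.

## A Supplementary Materials for Section 4

**Proof of Theorem 3.** Let $\hat\sigma$ and $\hat\tau$ be deterministic stationary strategies that are optimal from all states under $\hat P$.

*Concentration.* Fix a pair $(s,a)$. For $u\in[0,1]$, modify the empirical game so that using this pair ends the play with payoff $u$. Let $\hat V^u$ be the resulting value. It is independent of the samples at $(s,a)$ and is $1$-Lipschitz in $u$.

For $u=(\hat P\hat V)(s,a)$ we have $\hat V^u=\hat V$. Indeed, ending the play with this payoff is equivalent to continuing it with $(\hat\sigma,\hat\tau)$, so each of these strategies retains its guarantee.

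Apply Bernstein's inequality to all pairs and all $u\in\{0,1/N,\ldots,1\}$. With probability at least $1-\delta/2$, in all these cases,

$$|(\hat P-P)\hat V^u|\le\sqrt{2\iota\operatorname{Var}_P(\hat V^u)/N}+2\iota/(3N).$$

Put $\eta=\epsilon/4$. For the grid point nearest to $(\hat P\hat V)(s,a)$, we have $\|\hat V^u-\hat V\|_\infty\le1/N$ and $\operatorname{Var}_P(\hat V^u)\le2\operatorname{Var}_P(\hat V)+2/N^2$. Since $\sqrt{2\iota v/N}\le\eta v/4+2\iota/(\eta N)$ for $v\ge0$, every pair satisfies

$$|(\hat P-P)\hat V|\le\frac\eta2\operatorname{Var}_P(\hat V)+\frac{4\iota}{\eta N}. \tag{4}$$

Assume both (4) and $\mathcal I$. By (1), this has probability at least $1-\delta$.

*The transient part.* Let $\tau$ be a deterministic stationary best response to $\hat\sigma$ under $P$, and put $d=(\hat\sigma,\tau)$. Optimality of $\hat\sigma$ gives $\hat P_d\hat V\ge\hat V$. The function $\psi(x)=x+\eta x^2$ is increasing and $2$-Lipschitz on $[0,1]$. By (4),

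$$P_d\,\psi(\hat V)=\psi(P_d\hat V)+\eta\operatorname{Var}_{P_d}(\hat V)\ge\psi(\hat V)-\frac{8\iota}{\eta N}.$$

Let $s^*$ be the first recurrent state reached by $P_d$. Optional stopping gives

$$\mathbb E\,\hat V(s^*)\ge\hat V(s_0)-\eta-\frac{8B\iota}{\eta N}\ge\hat V(s_0)-\frac\epsilon2.$$

*The recurrent part.* On $\mathcal I$, every recurrent class of $P_d$ is also one of $\hat P_d$. If such a class avoids $F$, then $\hat V=0$ on it, by optimality of $\hat\sigma$. Otherwise, Max wins there almost surely. Hence $\hat\sigma$ guarantees at least $\mathbb E\,\hat V(s^*)\ge\hat V(s_0)-\epsilon/2$.

Finally, let $\sigma$ be deterministic, stationary and optimal under $P$. Apply the same argument to $1-\hat V$ and $d=(\sigma,\hat\tau)$. Now $\hat V=1$ on every recurrent class that meets $F$, and we obtain $V(s_0)\le\hat V(s_0)+\epsilon/2$. ∎

## B Supplementary Materials for Section 5

Write $n=|S|$. We use two classical facts about finite games that pay a non-negative amount on termination and $0$ if play never terminates.

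- For every $\eta>0$, Max has a stationary strategy that is $\eta$-optimal from all states (Everett 1957).
- Against a stationary strategy of Max, some deterministic stationary strategy of Min is a best response from all states (Puterman 1994, Chapter 7).

To obtain (2), consider the game that lasts one round and pays $V_Q$ at its endpoint. Min can extend any strategy for this game by an almost optimal response to Max's continuation. The value of the one-round game is therefore at least $V_Q$, and the first fact applies.

### B.1 Stationary Policies

**Proof of Lemma 4.** Fix $d$ and enumerate the states as $s_1,\ldots,s_n$. Let $Q_i$ agree with $\hat P_d$ on the first $i$ rows and with $P_d$ on the rest. Call $i$ *good* if the inequalities defining $\mathcal E_\theta$ hold for this $d$ with $Q_i$ in place of $\hat P_d$. The index $0$ is good.

Fix $U,x,W$ and put $Z=Z_{P_d}(U)$. Suppose that $i-1$ is good, and condition on the first $i-1$ rows. If $s_i\notin U$, replacing row $i$ has no effect on forests on $U$.

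If $s_i\in U$, linearity in that row shows that $Z_{Q_i}(U;x,W)$ is an average of $N$ independent copies of a variable $\xi\ge0$. Its mean is

$$\mathbb E\xi=Z_{Q_{i-1}}(U;x,W)\le2Z.$$

A forest on $U$ restricts to a forest on $U\setminus\{s_i\}$. Goodness and Lemma 1(2) therefore give

$$\xi\le Z_{Q_{i-1}}(U\setminus\{s_i\})\le2Z_{P_d}(U\setminus\{s_i\})\le2BZ.$$

Thus $\mathbb E\xi^2\le4BZ^2$.

Reveal the samples one at a time, row by row, and stop after the first index that is not good. The sum of the terms $(\xi-\mathbb E\xi)/(NZ)$ is a martingale. Its increments are at most $2B/N$ in absolute value, and its total conditional variance is at most $4nB/N$. By Freedman's inequality (Freedman 1975), its final absolute value exceeds $\theta$ with probability at most

$$2\exp\!\left(-\frac{\theta^2}{2\left(4nB/N+2B\theta/(3N)\right)}\right)\le2\exp\!\left(-\frac{N\theta^2}{10nB}\right).$$

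If some index is not good, one of these martingales has such a deviation. There are at most $n(3|A|)^n$ choices of $(d,U,x,W)$. ∎

**Proof of Lemma 5.** Let $\pi$ be the policy, and let $W_0$ be the set of states that cannot reach $W$ under $P_\pi$. They cannot reach it under $\hat P_\pi$ either. It remains to consider a starting state $x$ in $U=S\setminus(W\cup W_0)$. Note that $Z_{P_\pi}(U)>0$.

For $Q\in\{P,\hat P\}$, multilinearity gives

$$Z_{Q_\pi}(U;x,W)=\sum_d\Big(\prod_{s\in U}\pi(d(s)\mid s)\Big)Z_{Q_d}(U;x,W),$$

where $d$ ranges over choices of actions on $U$. The same identity holds for the total weight.

Extend each $d$ to $S$ so that $W\cup W_0$ is closed under $P_d$. This is possible because $W$ is viable and $W_0$ is closed under $P_\pi$. If $Z_{P_d}(U)>0$, then $U$ is $P_d$-transient, so $\mathcal E_\theta$ applies. Otherwise, the forest weights of $d$ vanish under both kernels.

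Consequently, the numerator and denominator in Lemma 1(1) each change by at most $\theta Z_{P_\pi}(U)$. Their ratio changes by at most $2\theta/(1-\theta)\le4\theta$. ∎

### B.2 Infinitely Many Rounds

**Proof of Lemma 6.** Fix $Q$ and $\tau$. Let $U$ be the set of states outside $F$ that can reach $F$ under $(\sigma_k,\tau)$. It does not depend on $k$. Let $D$ be the set of supported move choices $\alpha$ on $U$ with $Z_{Q_{\alpha,\tau}}(U)>0$.

From $x\in U$, the probability of first meeting $F$ at $f$ is

$$\frac{\sum_{\alpha\in D}w_k(\alpha)Z_{Q_{\alpha,\tau}}(U;x,\{f\})}{\sum_{\alpha\in D}w_k(\alpha)Z_{Q_{\alpha,\tau}}(U)}.$$

Here $w_k$ is the probability vector on $D$ proportional to $\prod_{s\in U}\sigma_k(\alpha_s\mid s)$. By regularity, both $w_k$ and $\sigma_k$ converge. Conditioning on the first step of the round shows that $K_Q^{\sigma_k,\tau}$ converges.

There are finitely many possibilities for $(\tau,U,D)$. For uniformity, it thus suffices to bound the positive weights $Z_{Q_d}(U)$ away from zero over all $(B,p)$-kernels.

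Extend $d$ arbitrarily to $S$. The chain reaches a recurrent class in expected time at most $B$. If $Z_{Q_d}(U)>0$, that class is not contained in $U$, and all its positive transition probabilities are at least $p$. The chain therefore leaves $U$ in expected time at most $B+np^{-n}$. Removing the states of $U$ one at a time in Lemma 1(2) gives $Z_{Q_d}(U)\ge(B+np^{-n})^{-n}$. ∎

**Proof of Lemma 7.** We omit the subscript $Q$. For each vector $X\ge0$ and each $k$, a single $\tau$ minimises all coordinates of $K^{\sigma_k,\tau}X$. There are finitely many $\tau$, so the same is true of $K^\tau X$.

For $\lambda\in(0,1)$, the contraction

$$X\longmapsto\min_\tau K^\tau(\lambda\mathbf1+(1-\lambda)X)$$

has a fixed point $X_\lambda\in[0,1]^S$. If $\tau_\lambda$ attains the minimum there, then

$$X_\lambda=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}(K^{\tau_\lambda})^j\mathbf1.$$

Let $\lambda\to0$ along a sequence on which $\tau_\lambda$ is a constant $\tau^*$. Then $X_\lambda$ tends to $Y=Y^{\tau^*}$, and $Y\le K^\tau Y$ for every $\tau$.

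Now fix an arbitrary strategy of Min. Let $\xi_0=Y(s_0)$. For $k\ge1$, let $\xi_k$ be the value of $Y$ at the end of round $k$, or $0$ if that round is never completed. By (3) and the best-response fact, $\mathbb E\xi_k\ge\mathbb E\xi_{k-1}-\theta2^{-k}$. Hence $k$ rounds are completed with probability at least $Y(s_0)-\theta$, for every $k$. ∎

**Proof of Lemma 8.**

*Step 1: $P$ and $\hat P$ have the same ECs, with the same supports on them.* On $\mathcal I$, it suffices to show that each pair $(s,a)$ in an EC of $\hat P$ is internal for $P$.

Choose $d$ with $d(s)=a$ that steers the rest of this EC towards $s$. Then $s$ is $\hat P_d$-recurrent. Let $U$ be the set of $P_d$-transient states. On $\mathcal E_\theta$ we have $Z_{\hat P_d}(U)>0$, and $S\setminus U$ is closed under $\hat P_d$. So $U$ is also $\hat P_d$-transient. Therefore $s$ is $P_d$-recurrent, and $(s,a)$ is internal.

*Step 2: recurrent classes of the limit chain give ECs.* Let $(Q,Q')$ be either ordering of $P$ and $\hat P$. Let $R\subseteq F$ be a recurrent class of $K_Q^\tau$, meaning an irreducible class with $K_Q^\tau(f,R)=1$ for all $f\in R$.

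Consider rounds started at $f\in R$ under $(Q,\sigma_k,\tau)$. Pass to a subsequence along which the probability of using each pair converges, for every such $R$ and $f$. Call a pair *essential for $R$* if its limit is positive for some $f\in R$. Let $W_R\supseteq R$ be the states of these pairs. The following holds as $k\to\infty$.

> $(*)$ From every state of $W_R$, with probability tending to one, a round uses only essential pairs and ends in $R$.

For states of $R$, this follows from the definitions. The other states of $W_R$ lie outside $F$, and some round from $R$ visits them with probability bounded away from zero. For them, $(*)$ follows from the strong Markov property.

Every successor of an essential pair is also reached with probability bounded away from zero, so it lies in $W_R$. By $(*)$, every state of $W_R$ can reach $R$, and be reached from $R$, along essential pairs. Every positive entry of $K_Q^\tau$ on $R$ is likewise realised by such a path. The essential pairs thus form an EC.

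*Step 3: $(*)$ also holds under $Q'$.* By Step 1, the essential pairs have the same supports under both kernels. Redirect all other pairs to a new sink. On $W_R$, the transition probabilities of the two resulting chains are within a factor $C$ that does not depend on $k$.

For large $k$, both chains leave $W_R\setminus R$ almost surely. By Lemma 1(1), their probabilities of reaching the sink before $R$ are within a factor $C^{2n}$. Under $Q$ this probability tends to zero, so it does under $Q'$ too. For a round starting in $R$, condition on the first step.

*Step 4: comparison.* The union $W$ of all the sets $W_R$ is viable. Let $H_{Q,k}(s)$ be the probability of reaching it from $s$ under $(Q,\sigma_k,\tau)$.

The limit chain survives forever precisely when it reaches a recurrent class, up to a null event. Considering its first $i$ steps and letting $i\to\infty$ gives

$$\liminf_k H_{Q,k}(s)\ge Y_Q^\tau(s).$$

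By Step 3, a play from $W$ under $Q'$ completes any fixed number $j$ of rounds with probability tending to one. Together with Lemma 5, this gives

$$\big((K_{Q'}^\tau)^j\mathbf1\big)(s)\ge\liminf_k H_{Q',k}(s)\ge Y_Q^\tau(s)-4\theta.$$

Let $j\to\infty$. Since both orderings of the kernels are allowed, the lemma follows. ∎

**Proof of Theorem 9.** By (1) and Lemma 4, the event $\mathcal E_\theta\cap\mathcal I$ has probability at least $1-\delta$. Assume that it holds.

The sequence chosen by Algorithm 1 satisfies $K_{\hat P}^\tau\hat V\ge\hat V$. Hence $Y_{\hat P}^\tau\ge\hat V$ for every $\tau$. By Lemmas 7 and 8, the returned strategy guarantees at least $\hat V(s_0)-5\theta$ under $P$.

Conversely, take a regular sequence satisfying (2) for $P$, and thin it until (3) holds for $\hat P$. The same two lemmas give $\hat V(s_0)\ge V(s_0)-5\theta$. The total loss is at most $10\theta=\epsilon$.

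For reachability, $F$ is viable and only $\mathcal E_\theta$ is needed. By Lemma 5 and the best-response fact, the guarantees of any stationary strategy under $P$ and $\hat P$ differ by at most $4\theta$. Stationary strategies approach the value under both kernels, so the loss is at most $9\theta$. ∎

## C Supplementary Materials for Section 6

### C.1 Transient Time

**Proof of Lemma 10.** Fix a deterministic stationary policy. If it enters a leaf from its tail, it enters again after every failure. The expected time to reach the head is then at most

$$\frac{1+1/(2\beta)}{(1-\gamma)/2}\le\frac2\beta.$$

Form a directed graph on the non-leaf states, replacing each leaf by a *slow arc* from its tail to its head. The policy traces a deterministic walk in this graph, and the states on the eventual cycle of that walk are recurrent. It therefore suffices to bound the length, and the number of slow arcs, of a simple path.

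Call a link *initial* if it contains the first state of the path. There is at most one initial link of each height.

Suppose that the path reaches $z_i$ in a link that is not initial. Then it has already visited $z_0,\ldots,z_{i-1}$. It cannot take a slow arc to $z_{i-1}$. If it enters the sublink at $z_i$, it can never leave that sublink. It follows that:

- crossing a non-initial link uses exactly its $h$ spine states;
- entering a non-initial link and never leaving uses at most $h^2$ states;
- all slow arcs of the path lie in the initial link of height $1$, so there are at most $h$ of them.

The spines of the initial links, together with $s_0$, contain at most $h^2+1$ states. Between two consecutive such states, the path crosses at most one non-initial link. Its length is thus at most

$$(h^2+1)(h+1)+h^2\le3h^3.$$

The slow arcs add at most $2h/\beta$ to the expected time. Starting at a leaf adds $1/(2\beta)$. ∎

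### C.2 Sensitivity

**Proof of Lemma 11.** Let Min play uniformly at every lottery. Max then faces an MDP in which only the moves at leaves matter, and every policy reaches $\{\top,\bot\}$ almost surely. Max can also enforce the odds, so this MDP has the same value as the game.

*Step 1: equations for a link.* Fix a move at every leaf, and let $v$ be the resulting probability of reaching $\top$. The *increment* of a link is the value of $v$ at its head minus that at its tail.

Consider a link of positive height. Let $q_i$ be the probability that an entry into its $i$th sublink results in a pass. Put $\Delta_i=v(z_{i+1})-v(z_i)$ for $0\le i\le h$. Conditioning on the lottery at $z_i$ gives

$$\Delta_i=o_iq_i\Delta_{i-1}\qquad(1\le i\le h). \tag{5}$$

These equations determine each $\Delta_i$ as a positive *share* of the link's increment. The pass probability of the link satisfies the same equations with boundary values $0$ and $1$, so it equals the share of $\Delta_0$. The $i$th sublink has increment $-\Delta_{i-1}$. If the top link has pass probability $q$, its increment is

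$$1-v(s_0)=\frac1{1+h^2q}. \tag{6}$$

*Step 2: the unbiased chain.* Suppose first that $\gamma=0$, so that leaves have pass probability $1/2$. Inductively, (5) gives

$$\Delta_0=\cdots=\Delta_{h-1},\qquad\Delta_h=(h^2-h)\Delta_0,$$

and every link of positive height has pass probability $h^{-2}$. By (6), $v(s_0)=1/2$. As $h$ is even, every leaf has increment $\tfrac12h^{-2h}=1/(2L^2)$.

Let $\varphi$ be the expected number of passes of a link of positive height in the play from $s_0$. Let $g_i$ be that of its $i$th sublink, and let $a_i$ be the expected number of advances from $z_i$ to $z_{i+1}$. Thus $a_0=h^2\varphi$ counts entries into the link.

Counting crossings between $z_{i-1}$ and $z_i$ gives $a_{i-1}-g_i=\varphi$. For $i<h$, we also have $g_i=o_iq_ia_i=a_i$. Hence $g_i=(h^2-i)\varphi$. The top link has $\varphi=1/2$, so every leaf is passed at least

$$\tfrac12(h^2-h)^h=\tfrac12L^2(1-1/h)^h\ge L^2/8$$

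times in expectation.

Fix a leaf $c$. Its expected number $\mu$ of visits is at least $L^2/(8\beta)$. Let $\rho$ be the probability of reaching $c$, and let $e$ be the probability that a given visit is the last. Then $\mu=\rho/e$.

For any state $u$, the probability of never reaching $c$ from $u$ is at least $|v(u)-v(c)|$. This difference is $1/(4L^2)$ at both ends of $c$, so $e\ge\beta/(2L^2)$. It follows that

$$\rho=\mu e\ge\frac1{16},\qquad e\le\frac1\mu\le\frac{8\beta}{L^2}. \tag{7}$$

*Step 3: the cost of a wrong move.* Now restore the bias, and put $\lambda=(1+\gamma)/(1-\gamma)$. Since $\gamma L\le1/64$, we have $\log\lambda\le5\gamma/2$ and $\lambda^{3L}\le2$.

Fix any choice of moves at the leaves. Their pass probabilities are within a factor $\lambda$ of $1/2$. By (5), a ratio $\Delta_i/\Delta_{i'}$ involves at most $h$ pass probabilities of sublinks. Inductively, all shares at height $j$ are therefore within a factor $\lambda^{h^j}$ of their unbiased values.

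Together with (6), this puts every leaf increment within a factor

$$\lambda^{L+h+h^2+\cdots+h^h}\le\lambda^{3L}\le2$$

of $1/(2L^2)$. In particular, this holds for the optimal value $V$. So the wrong move at a leaf lowers the expected value of $V$ after one step by at least $2\beta\gamma/(4L^2)$.

Let $w_c(\sigma,\omega)$ be the expected number of wrong moves that $\sigma$ makes at $c$, and define

$$r_c(\sigma,\omega)=\frac{\beta\gamma}{2L^2}\,w_c(\sigma,\omega).$$

Summing the expected decreases of $V$ until absorption proves part 1.

*Step 4: every strategy visits every leaf often.* For any fixed choice of moves at the leaves, the chain differs from the unbiased one in only $L$ rows, by factors in $[1-\gamma,1+\gamma]$. Apply Lemma 1(1) with $U=S\setminus\{c,\top,\bot\}$. The probabilities of reaching $c$, and of avoiding it, change by a factor of at most $\lambda^L$.

The extreme values of these probabilities over all policies are attained by deterministic stationary ones. By (7), every $\sigma$ therefore reaches $c$ with probability at least $1/32$. Moreover, given any history ending at $c$, the probability of no further visit is at most $16\beta/L^2$.

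Put $T=\lceil L^2/(32\beta)\rceil$. By a union bound over the first $T-1$ visits, the event $E$ that $c$ is visited at least $T$ times has probability at least $1/64$.

*Step 5: the play does not reveal the bit.* Stop the play at absorption, or when the $T$th move at $c$ has been chosen. Its laws under $\omega$ and $\omega^c$ differ only through at most $T-1$ transitions from $c$. Each contributes Kullback–Leibler divergence

$$2\beta\gamma\log\lambda\le5\beta\gamma^2. \tag{8}$$

The total divergence is at most $5(\gamma L)^2/32$. By Pinsker's inequality, the total variation distance is less than $1/128$.

On $E$, let $X$ count the moves $1-\omega_c$ among the first $T$ moves at $c$. Otherwise, let $X=0$. Then

$$w_c(\sigma,\omega)+w_c(\sigma,\omega^c)\ge\mathbb E_\omega X+\mathbb E_{\omega^c}[T\mathbf1_E-X]\ge\frac T{64}-\frac T{128}\ge\frac{L^2}{2^{12}\beta}.$$

Multiplying by $\beta\gamma/(2L^2)$ proves part 2. ∎

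### C.3 Sample Complexity

**Proof of Theorem 12.** Take the games $\mathcal G_\omega$ with $\gamma=2^{17}\epsilon/L$, so that $\gamma L\le1/64$. Part 1 follows from the construction and Lemma 10.

Fix a learner as in part 2. Let $t(\omega,c)$ be the total variation distance between the laws of its transcript, including its random choices, under $\omega$ and $\omega^c$. Let $R(\omega,c)$ be the expectation under $\omega$ of $r_c(\sigma,\omega)$ times the indicator that the returned strategy $\sigma$ is $\epsilon$-optimal. Lemma 11(1) gives

$$\sum_cR(\omega,c)\le\epsilon.$$

Couple the executions under $\omega$ and $\omega^c$ maximally. With probability at least $1/2-t(\omega,c)$, they return the same strategy and it is $\epsilon$-optimal in both games. By Lemma 11(2),

$$R(\omega,c)+R(\omega^c,c)\ge2^{-13}\gamma\left(\tfrac12-t(\omega,c)\right).$$

Let $\bar t$ be the average of $t(\omega,c)$ over uniform $\omega$ and $c$. Summing over $c$ and averaging over $\omega$ gives

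$$\epsilon\ge2^{-14}\gamma L\left(\tfrac12-\bar t\right)=8\epsilon\left(\tfrac12-\bar t\right).$$

Thus $\bar t\ge3/8$.

Let $N_c$ be the number of queries at leaf $c$. The chain rule for divergence, (8) and Pinsker's inequality give $2t(\omega,c)^2\le5\beta\gamma^2\,\mathbb E_\omega N_c$. By Jensen's inequality, the average over $\omega$ of $\sum_c\mathbb E_\omega N_c$ is at least

$$\frac{2L\bar t^{\,2}}{5\beta\gamma^2}\ge\frac{L}{20\beta\gamma^2}=\Omega\!\left(\frac{L^3}{\beta\epsilon^2}\right).$$

Since $L\ge|S|/4$, the theorem follows. ∎

**Proof of Corollary 13.** Let $h$ be the largest even integer with $4h^h\le n$. Then $2\le h\le\log_2n$ and $h^h=\Omega(n/\log^2n)$. Set

$$\frac1\beta=\min\left\{\frac B{6h},\frac1{2p}\right\}\ge4.$$

The games of Theorem 12 then have $(B,p)$-kernels and at most $nh^8$ state-action pairs. This proves part 1.

For part 2, apply part 1 with $p=1/B$, together with Theorem 9.

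For part 3, Wagner et al. (2025) show that finding a $1/8$-optimal policy with probability $3/4$ needs $\Omega(1/p)$ samples per pair, already in two-action MDPs with $B_P\le3$ and $p_P\ge p$. Combining this with part 1 gives the lower bound. Theorem 9 gives the upper bound. ∎
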